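# Relational Reasoning from Planning Alone: Sharp Widths for Deep Set Critics in MARL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention-based critics in cooperative multi-agent reinforcement learning (MARL) are usually motivated by complicated interactions among the agents. We ask how much relational reasoning a critic needs when the agents move independently and the reward is a Lipschitz function of $k$ population averages. Let $H$ be the horizon and $n=kH$. In a large population, the value of a fixed local policy is a deep set of width $n$. We show that the optimal value needs far more, and we determine how much. For uniform error $\xi$, the necessary and sufficient width is $\tilde\Theta(\xi^{-\max\{2(n-1)/3,\,n-2\}})$ with one pooling round and $\tilde\Theta(\xi^{-(n-1)/2})$ with two. Further rounds do not improve the exponent. For an infinite discounted horizon, the width is superpolynomial in $1/\xi$ even when $k=1$. We also give a two-action problem whose optimal value, on diverse populations, is approximated by a set transformer of size polynomial in $H$, whereas deep sets of any depth need width $\Omega(2^{H/2}/H)$.

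## 1 Introduction

Critics for large teams of identical agents are usually permutation invariant. The cheapest such critic is a deep set [1], which averages $W$ features of the agents and applies a function to the result. Zhang et al. [2] advocate set transformers instead. They prove that deep sets built from shallow ReLU networks need exponential width to approximate self-attention, and they analyze offline MARL with transformer critics.

Two points are left open. First, the hard function in [2] is an attention layer, and it is not shown to be the value of any simple control problem. Second, the proof counts the linear pieces of a shallow network along a line, so it does not identify pooling as the obstacle.

In this paper, we remove every evident source of relational complexity. The agents move independently, and the reward is itself a narrow deep set. We ask:

> *How wide must a deep set be to approximate the optimal value of such a problem?*

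There are three difficulties. (i) The state space, the action set and the local dynamics are arbitrary, so no smoothness in the state is available. (ii) The features are arbitrary continuous functions, so lower bounds cannot count neurons or bits. (iii) A deep set may pool several times, choosing each round's features from the earlier averages.

First, we show that the optimal value is asymptotically a maximum over an average of convex sets, one for each agent (Proposition 1). This leads to the exact exponent for one pooling round (Theorem 1).

Second, we show that a second round strictly lowers the exponent and that later rounds do not (Theorem 2).

Finally, we separate set transformers from deep sets of every depth on an explicit optimal value function (Theorem 3).

**Technical Novelties.** For Theorem 1, we find, up to logarithms, the dimension of a linear space that uniformly approximates all bounded support functions. Segments are already the hardest case. The lower bound tests the approximation against a filtered Funk transform. For Theorem 2, we recover a convex function of $m$ variables to accuracy $\eta$ from only two batches of $\tilde O(\eta^{-m/2})$ evaluations, where the second batch depends continuously on the first.

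**More Related Work.** Lower bounds on the width of deep sets are known for universal approximation [3, 4] and for separation from pairwise networks [5]. Their targets do not come from control. Value functions can be harder than models in terms of linear pieces [6] or circuit complexity [7, 8], and [9] studies relational networks for symbolic planning. These results do not address the number of pooled features. In economics, replacing a population by a few moments is known as approximate aggregation [10]. To our knowledge, its worst-case cost for optimal planning has not been determined.

Several of our tools are borrowed. Proposition 1 is a form of Lagrangian decomposition for weakly coupled MDPs [11]. Spherical harmonics were used for lower bounds on zonoids in [12], and our first exponent appears in mean-square lower bounds for ReLU ridge functions [13]. Trace duality is standard for approximate rank [14]. The exponent $m/2$ is that of polytope approximation [15], and our two-batch scheme adapts the polar-volume trade-off of [16]. Theorem 3 uses a normalization argument in the style of Forster [17], on a kernel whose spectrum was studied for sketching in [18].

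## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, $B_n$ for the unit ball of $\mathbb R^n$, and $\mathbb S^m$ for the unit sphere of $\mathbb R^{m+1}$ with its uniform probability measure. A convex set $M$ has volume $|M|$ and polar $M^\circ$. A joint state $X=(s_1,\dots,s_N)$ has empirical measure $\mu_X$. Constants $c,C>0$ may depend on $k,H,\gamma$ and on nothing else. Throughout,
$$n=kH,\qquad m=n-1,\qquad \alpha=\max\{2m/3,\ m-1\}.$$

**Deep Sets and Set Transformers.** A *deep set with $R$ pooling rounds* computes
$$z_r=\frac1N\sum_{i=1}^N\psi_r(s_i,z_1,\dots,z_{r-1})\in\mathbb R^{w_r},\qquad g(X)=\chi(z_1,\dots,z_R),$$
where $\psi_r$ and $\chi$ are arbitrary continuous maps. Its *width* is $W=\sum_r w_r$. Replacing averages by integrals extends it continuously to probability measures. The case $R=1$ contains the deep sets of [2]. General $R$ also covers stacked mean-pooling layers and linear attention.

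A *set transformer* alternates token-wise ReLU networks with layers of heads $\mathrm{Att}(Q,K,V)=\mathrm{softmax}(QK^\top)V$. Each token keeps its own state, and the final outputs are averaged.

**Homogeneous MDPs with Independent Agents.** Each agent has a compact metric state space $\mathcal S$, a finite action set $\mathcal A$, and a weakly continuous kernel $P(\cdot\mid s,a)$. Given the current states and actions, the agents move independently. The team reward is
$$r=\rho\Big(\frac1N\sum_{i=1}^N\phi(s_i,a_i)\Big),$$
where $\phi:\mathcal S\times\mathcal A\to B_k$ is continuous and $\rho:B_k\to\mathbb R$ is 1-Lipschitz with $\rho(0)=0$. For $\gamma\in(0,1]$, let $V_N^*(X)$ be the supremum of $\mathbb E\sum_{t<H}\gamma^tr_t$ over centralized, randomized, history-dependent policies. These MDPs are homogeneous in the sense of [2].

Let $W_R(\xi)$ be the least $W$ such that every such MDP admits a deep set $g$ with at most $R$ rounds and width at most $W$ satisfying
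$$\limsup_{N\to\infty}\ \sup_{X\in\mathcal S^N}|g(X)-V_N^*(X)|\le\xi .$$

## 3 Provable Cost of Planning for Deep Sets

### 3.1 Geometry of the Optimal Value

Let $K(s)\subset\mathbb R^n$ be the closure of the set of vectors $(\mathbb E\phi(s_t,a_t))_{t<H}$ that one agent can achieve from $s$. It is convex because policies can be mixed. Denote its support function by $h_s$. For a probability measure $\mu$, let $Z(\mu)$ be the compact convex set with support function $h_\mu=\int h_s\,d\mu(s)$, and put
$$G(z)=\sum_{t<H}\gamma^t\rho(z_t),\qquad U(\mu)=\max_{z\in Z(\mu)}G(z).$$

**Proposition 1.** *For all $N\ge2$ and all $X,\mu,\mu'$,*
$$|V_N^*(X)-U(\mu_X)|\le C\sqrt{\frac{\log N}{N}},\qquad |U(\mu)-U(\mu')|\le\sqrt H\max_{|\lambda|=1}|h_\mu(\lambda)-h_{\mu'}(\lambda)|.$$

A fixed continuous local policy selects one point $e(s)\in K(s)$. Its limiting value is $G(\int e\,d\mu)$, a deep set of width $n$. Planning replaces this average of points by an average of sets. For $n=1$ the sets are intervals, and width 2 suffices. From now on, $n\ge2$.

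### 3.2 One Pooling Round

**Theorem 1.** *For all sufficiently small $\xi$,*
$$c\,\xi^{-\alpha}\le W_1(\xi)\le C\,\xi^{-\alpha}\log^4(1/\xi).$$
*The lower bound holds for one fixed deterministic MDP with two actions, states of dimension $2n+1$, and $\rho(z)=-|z|^2/2$. It holds for each single $N\ge\xi^{-3n}$, even if the deep set depends on $N$.*

For $n=2,3,4,5,6$ the exponents are $2/3,\ 4/3,\ 2,\ 3,\ 4$. In the hard MDP, each agent chooses the sign of a vector, and the team tries to make the total cancel. No richer state space, action set or dynamics gives a larger exponent. The features in the upper bound do not depend on $\rho$.

### 3.3 Several Pooling Rounds

**Theorem 2.** *For all sufficiently small $\xi$ and every $R\ge2$,*
$$c\,\xi^{-m/2}\le W_R(\xi)\le C\,\xi^{-m/2}\log^2(1/\xi).$$
*The constants do not depend on $R$. The lower bound holds for each single $N\ge2$.*

Since $m/2<\alpha$, the second round always helps. Every pooled feature in the construction is a number $h_s(\lambda)$, the optimal value of a single agent who is paid for its features at prices $\lambda$. The first round uses fixed prices, and the second uses prices computed from the first. Unlike in Theorem 1, the hard MDP grows as $\xi$ decreases.

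For the discounted criterion used in [2], no polynomial width suffices.

**Corollary 1.** *Fix $k\ge1$ and $\gamma\in(0,1)$, and let $H=\infty$. Uniformly in $R\ge1$,*
$$\log W_R(\xi)=\Theta\big(\log^2(1/\xi)\big)\qquad(\xi\to0).$$

## 4 Superiority of Set Transformers on an Optimal Value Function

In the *switching game*, $k=\gamma=1$ and $H=n$. Agent $i$ starts at $x_i\in\{\pm1\}^n$ and chooses a sign $a_i$ once. The reward at time $t$ is $|\frac1N\sum_ia_ix_{i,t}|$. Thus
$$V_N^*(X)=\max_{a\in\{\pm1\}^N}\Big\|\frac1N\sum_ia_ix_i\Big\|_1=\max_{u\in\{\pm1\}^n}\frac1N\sum_i|\langle u,x_i\rangle| .\tag{1}$$
Call a population *diverse* if every point of $\{\pm1\}^n$ has frequency at least $2^{-n-1}$ in it.

**Theorem 3.** *Let $n$ be even and sufficiently large.*

1. *For every $\xi\in(0,1)$, there is a set transformer with two attention layers and $\mathrm{poly}(n,\log(1/\xi))$ parameters that is within $\xi$ of $V_N^*$ on all diverse populations of all sizes.*
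2. *Every deep set, with any number of rounds, that is within $1/(8\sqrt n)$ of $V_N^*$ on all diverse populations of all sizes has width at least $2^{n/2}/(12n)-1$.*

In the transformer, every agent treats its own state as a candidate price vector $u$, and one attention layer evaluates all the candidates at once. Diversity ensures that the best candidate is present. The lower bound places no restriction on the size or depth of the feature networks, so it is caused by pooling itself.

## 5 Concluding Remarks

Optimizing the policy creates relational complexity even when the transitions are independent and the reward depends on one average. We have determined this cost for deep sets, up to logarithms, for every number of pooling rounds. The results concern worst-case uniform error, and the upper bounds of Section 3 count pooled features only, not parameters. The exact multi-round exponents for concave rewards, and for a bounded number of actions, remain open.

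---

# Supplementary Materials

The cited facts (F1)–(F8) and two elementary lemmas are collected in Appendix F.

## A Formal Definition of the Hard MDPs in Section 3

A *commitment game* is specified by a compact set $\mathcal S_0$ of initial states and a continuous map $w:\mathcal S_0\times\mathcal A\to B_n$. At time 0, an agent in state $s$ chooses $a$. It then stores the plan $w(s,a)=(w_0,\dots,w_{H-1})\in(\mathbb R^k)^H$ and a clock, and its later actions have no effect. Its feature is $\gamma^{(H-t)/2}w_t$ at time $t<H$, and zero afterwards. With $\rho(z)=\pm|z|^2/2$, the return is
$$\pm\tfrac12\gamma^H|\bar w|^2,$$
where $\bar w$ is the mean plan.

**Cancellation game.** Take $\mathcal S_0=B_n\times B_n$, $\mathcal A=\{\pm1\}$, $w((b,x),a)=(b+ax)/2$, and the minus sign.

**Agreement game.** Let $0<\delta\le1/2$. Choose unit vectors $u_1,\dots,u_J\in\mathbb R^n$ at mutual distance at least $4\sqrt\delta$. Lifting a grid in $[-m^{-1/2},m^{-1/2}]^m$ to the upper hemisphere gives such vectors with
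$$J\ge(4m\delta)^{-m/2}.\tag{A.1}$$
Take $\mathcal S_0=[-1,1]^J$, $\mathcal A=\{1,\dots,J\}$, $w(\theta,j)=(1+\delta\theta_j)u_j/2$, and the plus sign.

## B Proof of Proposition 1

The function $G$ is $\sqrt H$-Lipschitz. The Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit sphere. This proves the second inequality.

**Step 1: Bound $V_N^*$ from below.** We have $Z(\mu_X)=\frac1N\sum_iK(s_i)$. So independent local policies can bring the expectation of the empirical feature trajectory $z$ arbitrarily close to any point of $Z(\mu_X)$. Under such policies, $\mathbb E|z_t-\mathbb Ez_t|\le N^{-1/2}$. Hence $V_N^*(X)\ge U(\mu_X)-H/\sqrt N$.

**Step 2: Bound $V_N^*$ from above.** For $\lambda\in(\mathbb R^k)^H$, put $v_H=0$ and
$$v_t(s)=\max_a\{\langle\lambda_t,\phi(s,a)\rangle+Pv_{t+1}(s,a)\}.$$
By dynamic programming, $v_0(s)=h_s(\lambda)$. In particular, $h_s(\lambda)$ is jointly continuous in $(s,\lambda)$. Under any centralized policy, telescoping gives
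$$\langle\lambda,z\rangle-h_{\mu_X}(\lambda)\le\frac1N\sum_{t<H}\sum_{i=1}^N\big[v_{t+1}(s_{i,t+1})-Pv_{t+1}(s_{i,t},a_{i,t})\big].$$
The transitions are conditionally independent. For $|\lambda|=1$, the right side is therefore a sum of $NH$ martingale differences, each bounded by $2\sqrt H/N$.

The left side is $2\sqrt H$-Lipschitz in $\lambda$. The positive part of its maximum over unit vectors is $\mathrm{dist}(z,Z(\mu_X))$. Azuma's inequality on a $1/N$-net of the sphere gives $\mathbb E\,\mathrm{dist}(z,Z(\mu_X))\le C\sqrt{\log N/N}$. Since $G$ is Lipschitz, the claim follows. ∎

**Reduction used in both upper bounds.** By Proposition 1 and Lemma F.1, it suffices to construct pooled features such that two measures with the same pooled values have $|h_\mu-h_{\mu'}|\le C\eta$ on the unit sphere. We then take $\eta=c\xi$.

By homogeneity, it is enough to achieve this on each of the $2n$ facets of $[-1,1]^n$. On the hyperplane of a facet, $h_s/\sqrt H$ and $h_\mu/\sqrt H$ are convex and 1-Lipschitz. We therefore work with convex 1-Lipschitz functions $h$ on $\mathbb R^m$, which must be recovered on $[-1,1]^m$.

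## C Proof of Theorem 1

### C.1 Upper Bound

**Step 1: Bound the details of a convex function.** Let $L=\lceil\log_2(1/\eta)\rceil$. Let $I_j$ be multilinear interpolation on the grid $\Gamma_j=2^{-j}\mathbb Z^m\cap[-1,1]^m$, and let $d_j(h)$ be the restriction of $h-I_{j-1}h$ to $\Gamma_j$. Then
$$I_Lh=I_0h+\sum_{j=1}^LI_jd_j(h),\qquad\|h-I_Lh\|_\infty\le C\eta,\qquad\|d_j(h)\|_\infty\le C2^{-j}.$$

On $\Gamma_j$ we have $I_{j-1}=E_1\cdots E_m$. Here $E_i$ acts at points whose $i$th coordinate is an odd multiple of $2^{-j}$, replacing the value by the mean of the two neighbors in direction $i$. Each $E_i$ has norm at most 2 on $\ell_1(\Gamma_j)$, and
$$I-E_1\cdots E_m=\sum_iE_1\cdots E_{i-1}(I-E_i).$$

Every nonzero entry of $(I-E_i)h$ is $-1/2$ times a second difference in direction $i$. Second differences of $h$ are nonnegative, and along a grid line they telescope to at most $2\cdot2^{-j}$. There are at most $C2^{j(m-1)}$ such lines. Thus $\|d_j(h)\|_1\le C2^{j(m-2)}$, and
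$$|d_j(h)|^2\le\|d_j(h)\|_1\|d_j(h)\|_\infty\le C2^{j(m-3)}.$$

**Step 2: Compress the details.** By (F1), there is a subspace $\mathcal E_j\subset\mathbb R^{\Gamma_j}$ of dimension at most
$$CL^3\min\{2^{jm},\,2^{j(m-3)}\eta^{-2}\}$$
that lies within $\eta/L$ of every $d_j(h)$ in the maximum norm. A partition of unity gives a continuous map $\pi_j$ into $\mathcal E_j$ with $\|\pi_j(d_j(h))-d_j(h)\|_\infty\le2\eta/L$.

Each agent contributes the values of its function on $\Gamma_0$ and the coordinates of every $\pi_j(d_j)$ in a basis of $\mathcal E_j$. A fixed *linear* map of these features recovers that agent's function within $C\eta$. The same map of the pooled features therefore recovers the averaged function within $C\eta$.

**Step 3: Count the features.** If $m\le3$, the minimum above is at most
$$(2^{jm})^{1-m/3}(2^{j(m-3)}\eta^{-2})^{m/3}=\eta^{-2m/3}.$$
If $m\ge3$, it is at most $C\eta^{-(m-1)}$, because $2^j\le2/\eta$. The total width is at most $CL^4\eta^{-\alpha}$. ∎

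### C.2 Lower Bound

For $u,x\in\mathbb S^m$, write $f_u(x)=|\langle u,x\rangle|$.

**Lemma C.1.** *Let $\eta$ be sufficiently small. If a subspace $\mathcal V\subset C(\mathbb S^m)$ lies within uniform distance $\eta$ of every $f_u$, then $\dim\mathcal V\ge c\eta^{-\alpha}$.*

*Proof.* Put $D=\dim\mathcal V$ and $A(u,x)=f_u(x)$. A partition of unity in $u$ gives a continuous kernel $B$ with $B(u,\cdot)\in\mathcal V$ such that $E=A-B$ satisfies $|E|\le2\eta$. View kernels as operators on $L^2(\mathbb S^m)$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Since $B(I-\Pi)=0$,
$$A=A\Pi+E-E\Pi.\tag{C.1}$$

For a real number $j\ge1$, let $Q$ be the Poisson operator with multipliers $e^{-l/j}$, and let $F$ be the Funk transform; see (F2). Define
$$T=FQ(I-Q)^{m+1}.$$
Each $FQ^i$ with $i\ge1$ has a smooth nonnegative kernel of integral one. So the kernel of $T$ has $L^1$ norm at most $2^{m+1}$.

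On harmonics of degree $l$, the multiplier of $T$ is $r_l\omega_l$, where
$$\omega_l=e^{-l/j}(1-e^{-l/j})^{m+1}\le\min\{1,l/j\}^{m+1}.$$
By (F2), the operator norms satisfy
$$\|T\|\le Cj^{-(m-1)/2},\qquad\|TA\|\le Cj^{-m-1}.$$
All nonzero eigenvalues of $AT$ have the same sign, and $\omega_l\ge c$ for $j\le l\le3j$. Hence
$$|\mathrm{tr}(AT)|\ge c\sum_{j\le l\le3j,\ l\text{ even}}l^{m-1}\,l^{-m-1}\ge c/j.$$

Multiply (C.1) by $T$ and take traces. The three terms on the right satisfy
$$|\mathrm{tr}(A\Pi T)|\le D\|TA\|,\qquad|\mathrm{tr}(ET)|\le2^{m+2}\eta,$$
$$|\mathrm{tr}(E\Pi T)|\le\|E\|_{\rm HS}\|\Pi T\|_{\rm HS}\le2\eta\sqrt D\,\|T\|.$$
Therefore
$$c/j\le Dj^{-m-1}+\eta+\eta\sqrt D\,j^{-(m-1)/2}.$$
For a small constant $c'$ and $1\le j\le c'/\eta$, the middle term can be absorbed, which leaves
$$D\ge c\min\{j^m,\ j^{m-3}\eta^{-2}\}.$$
The choices $j=\eta^{-2/3}$ and $j=c'/\eta$ give the exponents $2m/3$ and $m-1$. ∎

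Now consider the cancellation game with $N\ge\xi^{-3n}$, and put $\eta=100\xi/\gamma^H$. Let $\psi$ be a continuous feature map of width $W$, where $W+1$ is smaller than the bound of Lemma C.1. We find two populations with equal pooled features whose values differ by more than $2\xi$.

**Step 1: Find two indistinguishable measures.** Set $\psi_0(x)=\psi((0,x/2))$ for $x\in\mathbb S^m$. Let $\mathcal V$ be spanned by $1$ and the coordinates of $\psi_0$. Some $f_u$ is at distance more than $\eta$ from $\mathcal V$. By Hahn–Banach, there is a signed measure $\nu$ of norm one that annihilates $\mathcal V$ and has $\int f_u\,d\nu>\eta$.

The measures $\mu=2\nu^+$ and $\mu'=2\nu^-$ are probability measures, and
$$\int\psi_0\,d\mu=\int\psi_0\,d\mu',\qquad\int f_u\,d\mu>\int f_u\,d\mu'+2\eta.$$
By Carathéodory's theorem, we may assume that each has at most $W+2$ atoms.

**Step 2: Turn the difference into a value gap.** Let $Y,Y'\subset\frac12B_n$ have support functions $\lambda\mapsto\frac12\int|\langle\lambda,x\rangle|\,d\mu$ and $\lambda\mapsto\frac12\int|\langle\lambda,x\rangle|\,d\mu'$. Choose $y\in Y$ maximizing $\langle u,y\rangle$, and put $q=y+u/2\in B_n$. Then
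$$\mathrm{dist}(q,Y)=\tfrac12,\qquad\mathrm{dist}(q,Y')\ge\tfrac12+\eta.$$

Let $\bar\mu$ put half its mass on $(0,x/2)$ with $x\sim\mu$, and half on $(-q,0)$. Define $\bar\mu'$ in the same way from $\mu'$. Since $Z(\bar\mu)=(Y-q)/4$, we have $U(\bar\mu)=-\gamma^H\mathrm{dist}(q,Y)^2/32$, and likewise for $\bar\mu'$. Hence
$$U(\bar\mu)-U(\bar\mu')\ge\gamma^H\eta/32>3\xi.$$

**Step 3: Pass to exactly $N$ agents.** Round $\mu$ and $\mu'$ to lists of $\lfloor N/2\rfloor$ points, changing each multiplicity by at most one. Fix $x_0\in\mathbb S^m$. The sum of $\psi_0$ over the first list minus its sum over the second has the form
$$\sum_l\theta_l\big(\psi_0(x_l)-\psi_0(x_0)\big),\qquad|\theta_l|\le1,$$
with at most $2(W+2)$ terms. Apply Lemma F.2 along paths between $x_0$ and $x_l$. The difference becomes a sum of at most $2(W+2)^2$ vectors $\psi_0(p)-\psi_0(p')$.

Add each $p'$ to the first list and each $p$ to the second. The lists now have equal lengths and equal feature sums. Convert each point $x$ to the state $(0,x/2)$, and fill both populations to size $N$ with copies of $(-q,0)$.

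The two empirical measures are within $C(W+2)^2/N=o(\xi)$ of $\bar\mu$ and $\bar\mu'$ in total variation. By Proposition 1, their optimal values differ by more than $3\xi-o(\xi)$. The deep set gives both the same output, so its error exceeds $\xi$. ∎

## D Proofs of Theorem 2 and Corollary 1

### D.1 Upper Bound

One pooled feature gives the value of the averaged function $h$ at one point. Put $f(x)=h(x)+|x|^2/2$ and $f_p(x)=f(x)-\langle p,x\rangle$. Assume $\eta\le1/36$, and let $\omega=|\sqrt\eta B_m|$. We construct two batches of evaluations that determine $f$ within $\eta$ on $[-1,1]^m$.

**Step 1: Define the batches.** By (F4), choose a set $Y$ of at most $C\eta^{-m/2}\log(1/\eta)$ points that meets every convex subset of $[-2,2]^m$ of volume at least $(2m)^{-m}\omega$. Include the corners of this cube. The first batch evaluates $f$ on $Y$.

Let $\hat f$ be the lower convex envelope of these values on $\mathrm{conv}\,Y$. Then $\hat f\ge f$. Put $\hat f_p=\hat f-\langle p,\cdot\rangle$.

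For each $\delta=2^i\eta$ in $[\eta,6\sqrt\eta]$, fix a set $P_\delta$ that meets every convex subset of $(\sqrt m+3)B_m$ of volume at least $c_1\delta^m/\omega$. The small constant $c_1$ is chosen in Step 3. By (F4), at most $C\omega\delta^{-m}\log(1/\eta)$ points suffice.

For $p\in P_\delta$, let $b$ and $\Sigma$ be the centroid and covariance matrix of the convex body
$$S_{p,\delta}=\{y\in\mathrm{conv}\,Y:\ \hat f_p(y)\le\min\hat f_p+3\delta\}.$$
The second batch evaluates $f$, for every such $\delta$ and $p$, on the grid
$$\{b+\Sigma^{1/2}y:\ y\in\tau\mathbb Z^m,\ |y|\le m+2\},\qquad\tau=\frac{\eta}{24m^{3/2}\delta}.\tag{D.1}$$
Each $\delta$ contributes at most $C\omega\delta^{-m}(\delta/\eta)^m\log(1/\eta)$ points. The total is at most $C\eta^{-m/2}\log^2(1/\eta)$.

These points depend continuously on the first batch, whatever its values. Indeed, the envelope is 1-Lipschitz in the data for the maximum norm. The level defining $S_{p,\delta}$ is $3\delta$ above the minimum, so by convexity the body has interior and varies continuously in Hausdorff distance. Hence $b$ and $\Sigma^{1/2}$ are continuous, and the two batches are the rounds of a deep set.

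**Step 2: Choose a scale at each point.** Fix $x\in[-1,1]^m$, and define the symmetric convex bodies
$$M(\delta)=\{v:\ f(x+v)+f(x-v)-2f(x)\le\delta\}.$$
The second difference lies between $|v|^2$ and $|v|^2+2|v|$. For $\delta\le1$, this and convexity give
$$\tfrac\delta3B_m\subset M(\delta)\subset\sqrt\delta B_m,\qquad M(2\delta)\subset2M(\delta).$$
Take the least $\delta=2^i\eta$, $i\ge0$, for which $|M(\delta)|\ge\omega$. Write $M=M(\delta)$, and let $\|\cdot\|_M$ be the norm with unit ball $M$. Then
$$\delta\le6\sqrt\eta,\qquad\omega\le|M|\le2^m\omega.$$

**Step 3: Find a suitable slope in $P_\delta$.** Consider the set of approximate subgradients
$$\mathcal D=\{p:\ f_p(x+v)\ge f_p(x)-\delta\ \text{ for all }v\}.$$
Testing unit vectors $v$ shows that $\mathcal D\subset(\sqrt m+3)B_m$. We claim that
$$\mathcal D-\mathcal D\supset\delta M^\circ.$$

Let $\ell$ be a supporting affine function of $f$ at $x$, and put $e(v)=(f-\ell)(x+v)\ge0$. For $v\in\partial M$, we have $e(v)+e(-v)=\delta$. The quotient $(e(tv)+\delta)/t$ is at least $e(v)$ for $t\ge1$, by convexity. It is at least $\delta\ge e(v)$ for $0<t\le1$. The same holds for $-v$. By (F6), the support function of $\mathcal D-\mathcal D$ at $v$ is at least $e(v)+e(-v)=\delta$. This proves the claim.

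If $p_0+\mathcal E$ is the John ellipsoid of $\mathcal D$, then $2m\mathcal E\supset\mathcal D-\mathcal D$. Therefore $\mathcal D\supset p_0+\frac{\delta}{2m}M^\circ$. Also $|M^\circ|\ge c/\omega$ by (F3). For small enough $c_1$, some $p\in P_\delta$ thus lies in $p_0+\frac\delta{4m}M^\circ$. For this $p$ we have $p+\frac\delta{4m}M^\circ\subset\mathcal D$, so
$$f_p(x+v)-f_p(x)\ge\frac{\delta}{4m}\|v\|_M-\delta\qquad\text{for all }v.\tag{D.2}$$
Applying (D.2) to $-v$ and using the definition of $M$ gives
$$f_p(x+v)-f_p(x)\le2\delta\qquad\text{for }v\in M.\tag{D.3}$$

**Step 4: Locate $x$ from the first batch.** Cut the John ellipsoid of $x+M$ into $2^m$ orthants along its axes. Each has volume at least $(2m)^{-m}\omega$, so each contains a point of $Y$. The center $x$ lies in the convex hull of these points. By (D.3), $\hat f_p(x)\le f_p(x)+2\delta$. By (D.2), $\min\hat f_p\ge f_p(x)-\delta$.

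It follows that $x\in S_{p,\delta}$, and that $f_p\le\hat f_p\le f_p(x)+5\delta$ on $S_{p,\delta}$. Using (D.2) again,
$$x\in S_{p,\delta}\subset x+24mM.$$
By (F5), $x\in b+(m+1)\Sigma^{1/2}B_m$. Also $b+\Sigma^{1/2}B_m\subset x+24mM$, which by symmetry gives $\Sigma^{1/2}B_m\subset24mM$.

**Step 5: Recover $f(x)$ from the second batch.** By Step 4, $x$ lies in a cell of the grid (D.1). So $x=\sum_i\beta_i(x+v_i)$ is a convex combination of grid points with
$$v_i\in\sqrt m\,\tau\,\Sigma^{1/2}B_m\subset(\eta/\delta)M.$$
Since $e(0)=0$ and $e\le\delta$ on $M$, convexity gives $e(v_i)\le\eta$.

Let $f'$ be another admissible function with the same values in both batches. Then
$$f'(x)\le\sum_i\beta_if(x+v_i)\le\ell(x)+\eta=f(x)+\eta.$$
Exchanging $f$ and $f'$ gives $|f(x)-f'(x)|\le\eta$. ∎

### D.2 Lower Bound

**Step 1: Solve the agreement game.** Let agent $i$ have state $\theta^{(i)}$, and let $\bar\theta$ be the mean state. Given a unit vector $u$, let $u_j$ be nearest to it. For $l\ne j$ we have $|u-u_l|\ge2\sqrt\delta$, so
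$$(1+\delta\theta^{(i)}_l)\langle u,u_l\rangle\le(1+\delta)(1-2\delta)\le1+\delta\theta^{(i)}_j.$$
Thus every joint action has $\langle u,\bar w\rangle\le(1+\delta\bar\theta_j)/2$. Equality holds when $u=u_j$ and all agents choose $j$. Hence
$$V_N^*=\frac{\gamma^H}{8}\Big(1+\delta\max_j\bar\theta_j\Big)^2.$$

**Step 2: Find indistinguishable populations.** Place $\lfloor N/2\rfloor$ agents at $\theta$, the same number at $\theta'$, and any remaining agent at $0$. Let $\mathcal T(\theta,\theta')\in\mathbb R^{2W}$ list the features contributed by $\theta$ and by $\theta'$ in all rounds. This map is continuous, and it determines the output. Induction on the rounds gives the rectangle property of communication protocols:
$$\mathcal T(\theta,\theta')=\mathcal T(\vartheta,\vartheta')\quad\Longrightarrow\quad\mathcal T(\theta,\vartheta')=\mathcal T(\theta,\theta').$$

Suppose $2W<J$. By the Borsuk–Ulam theorem, some $\theta$ with $\|\theta\|_\infty=1$ satisfies $\mathcal T(\theta,-\theta)=\mathcal T(-\theta,\theta)$. After a change of sign, we may assume $\max_j\theta_j=1$. The deep set then has the same output on $(\theta,-\theta)$ and $(\theta,\theta)$.

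On the first population, $\max_j\bar\theta_j=0$. On the second, it is at least $2/3$. The values differ by at least $\gamma^H\delta/6$, which exceeds $2\xi$ for $\delta=13\xi/\gamma^H$. By (A.1), error at most $\xi$ therefore requires
$$W\ge\frac12\Big(\frac{\gamma^H}{52m\xi}\Big)^{m/2},\qquad\text{provided }\xi\le\gamma^H/26.\tag{D.4}$$
This completes the proof of Theorem 2. ∎

### D.3 Proof of Corollary 1

A commitment game earns nothing from time $H$ on, so it is also an infinite-horizon instance. Take the largest $H$ with $\gamma^H\ge\sqrt\xi$. Then $m=\Theta(\log(1/\xi))$, and (D.4) gives the lower bound.

For the upper bound, truncate at $H=O(\log(1/\xi))$, changing values by at most $\xi/4$. In one round, pool $h_s(\lambda)$ for all $\lambda$ in a $\xi/(8H)$-net of the unit sphere of $\mathbb R^{kH}$. This needs at most $(24H/\xi)^{kH}$ features. By Proposition 1, they determine $U$ within $\xi/4$. Lemma F.1 finishes the proof. ∎

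## E Proof of Theorem 3

### E.1 The Set Transformer

For agent $i$, let $S=\langle x_i,x_j\rangle$ with $j$ uniform in $\{1,\dots,N\}$, and let $\Lambda(\beta)=\log\mathbb Ee^{\beta S}$. The first layer has the heads $\mathrm{Att}(l\tau X,X,X)$ for $0\le l<n$. The inner product of $x_i$ with the $i$th row of head $l$ equals $\Lambda'(l\tau)$.

Since $|S|\le n$, the function $\Lambda$ is analytic and bounded by 1 on the complex disc $|\beta|\le1/(4n)$. Let $\tau\le1/(8n^2)$. By Cauchy's estimates, forward differences of the numbers $\Lambda'(l\tau)$ give the cumulants $\kappa_1,\dots,\kappa_n$ of $S$ with error at most $\tau n^{O(n)}$. The moments follow from $M_0=1$ and
$$M_q=\sum_{l=1}^q\binom{q-1}{l-1}\kappa_lM_{q-l}.$$
On the $n+1$ possible values of $S$, the absolute value agrees with a polynomial of degree at most $n$. So $\mathbb E|S|$ is a fixed linear combination of $M_0,\dots,M_n$.

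On the relevant range, the map from the cumulants to $\mathbb E|S|$ has Lipschitz constant $2^{\mathrm{poly}(n)}$. Thus $\tau=\xi2^{-\mathrm{poly}(n)}$ suffices. The computation uses $O(n^2)$ multiplications, each needing $\mathrm{poly}(n,\log(1/\xi))$ bits of range and precision. By (F8), a token-wise ReLU network of polynomial size computes a number $y_i$ within $\xi/2$ of $\frac1N\sum_j|\langle x_i,x_j\rangle|$.

The second attention layer has a constant query $\beta$, with keys and values $y_i$. In a diverse population, the agents maximizing $y_i$ have frequency at least $2^{-n-1}$. By convexity of the log moment generating function, the output is at least
$$\frac1\beta\log\Big(\frac1N\sum_ie^{\beta y_i}\Big)\ge\max_iy_i-\frac{(n+1)\log2}{\beta}.$$
It is also at most $\max_iy_i$. Take $\beta=2(n+1)/\xi$. Every $u\in\{\pm1\}^n$ is the state of some agent, so (1) proves part 1. ∎

### E.2 The Lower Bound for Deep Sets

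All expectations and norms in this subsection use the uniform measure $\mu_0$ on $\{\pm1\}^n$. Put $f_u(x)=|\langle u,x\rangle|$ and $\xi=1/(8\sqrt n)$. By continuity and density, the deep set is within $\xi$ of $U(\mu)=\max_u\int f_u\,d\mu$ for every probability measure $\mu\ge\mu_0/2$.

**Step 1: Freeze the adaptive features.** Run the deep set on $\mu_0$, obtaining $z_1,\dots,z_R$. Let $\mathcal V$ be spanned by $1$ and the coordinates of all the functions $\psi_r(\cdot,z_1,\dots,z_{r-1})$. Then $D=\dim\mathcal V\le W+1$.

Suppose $\zeta\perp\mathcal V$ and $|\zeta|\le1$. By induction on the rounds, $\mu=(1+\zeta/2)\mu_0$ produces the same pooled values as $\mu_0$. Every $u$ has $\mathbb Ef_u=U(\mu_0)$, so
$$\tfrac12\mathbb E[f_u\zeta]\le U(\mu)-U(\mu_0)\le2\xi.$$
By duality, for each $u$ there is $g_u\in\mathcal V$ with $\|f_u-g_u\|_1\le4\xi$. In particular, $\|g_u\|_1\le2\sqrt n$.

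**Step 2: Normalize the features.** Let $e=(e_1,\dots,e_D)$ be the basis of $\mathcal V$ given by (F7). Taking the trace in (F7) gives $\mathbb E|e|=D$. Write $g_u=\langle a_u,e\rangle$. Then
$$|a_u|^2=\mathbb E\big[g_u^2/|e|\big]\le|a_u|\,\|g_u\|_1,$$
so $|a_u|\le2\sqrt n$. The set $\Omega=\{x:|e(x)|\le2D\}$ has measure at least $1/2$, and $\mathbb E[|e|^2\mathbf 1_\Omega]\le2D^2$.

**Step 3: Choose a test kernel.** Let
$$T(u,x)=\cos\frac{\pi\langle u,x\rangle}4=\mathrm{Re}\prod_{t}\frac{1+\mathrm iu_tx_t}{\sqrt2}.$$
The product formula shows that $T$ has operator norm at most $2^{-n/2}$. By symmetry, $\kappa=-\mathbb E_u[T(u,x)f_u(x)]$ does not depend on $x$. We show that $\kappa\ge3/(2\sqrt n)$ for large even $n$.

The integer $Y=\langle u,x\rangle/2$ has characteristic function $\varphi(\theta)=\cos^n(\theta/2)$. For integers $y$, Fejér's identity reads
$$|y|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos y\theta}{1-\cos\theta}\,d\theta.$$
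It gives
$$\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\varphi(\pi/2+\theta)+\varphi(\pi/2-\theta)-2\varphi(\pi/2)}{1-\cos\theta}\,d\theta.$$

For $|\theta|\le\pi/4$, the numerator is at most $\theta^2\max_{[\pi/4,3\pi/4]}|\varphi''|$ in absolute value. This part of the integral is exponentially small in $n$. On the remaining range, the term $\varphi(\pi/2)$ is also exponentially small. The other two terms concentrate at $\theta=\mp\pi/2$, where the denominator equals 1. Hence
$$\kappa=(2+o(1))\,\mathbb P(Y=0)=(2+o(1))\sqrt{\frac{2}{\pi n}}\ge\frac{3}{2\sqrt n}.$$

**Step 4: Compare the correlations.** Since $|T|\le1$, Steps 1 and 3 give
$$\big|\mathbb E_{u,x}[T(u,x)g_u(x)\mathbf 1_\Omega(x)]\big|\ge\frac\kappa2-4\xi\ge\frac1{4\sqrt n}.$$
The left side equals $|\mathbb E_u\langle a_u,T(e\mathbf 1_\Omega)(u)\rangle|$. By Step 2 and the Cauchy–Schwarz inequality, it is at most $2\sqrt n\cdot2^{-n/2}\cdot\sqrt2D$. Therefore $W+1\ge D\ge2^{n/2}/(12n)$. ∎

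## F Technical Lemmas

We use the following published results.

- **(F1)** [19] For $1\le w\le M$, there is a $w$-dimensional subspace of $\mathbb R^M$ within $C_0|x|\sqrt{\log(eM)/w}$ of every $x\in\mathbb R^M$ in the maximum norm. The constant $C_0$ is absolute.
- **(F2)** [20] The harmonics of degree $l\ge1$ on $\mathbb S^m$ have dimension $\asymp l^{m-1}$. For $0<t<1$, the Poisson operator has multipliers $t^l$ and a smooth positive kernel. The Funk transform, which averages over the equator $u^\perp\cap\mathbb S^m$, has multipliers $r_l$. They vanish for odd $l$, and $|r_l|\asymp l^{-(m-1)/2}$ for even $l\ge2$. The kernel $|\langle u,x\rangle|$ has multiplier $0$ for odd $l$ and $-c_mr_l/((l-1)(l+m))$ for even $l$, where $c_m>0$.
- **(F3)** (John's theorem) Every convex body $M\subset\mathbb R^m$ satisfies $p+\mathcal E\subset M\subset p+m\mathcal E$ for a centered ellipsoid $\mathcal E$. If $M=-M$, then $p=0$, and consequently $|M||M^\circ|\ge c$.
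- **(F4)** ([21], applied to ellipsoids and combined with (F3)) For a fixed ball in $\mathbb R^m$ and $0<v\le1/2$, some set of at most $Cv^{-1}\log(1/v)$ points meets every convex subset of the ball of volume at least $v$.
- **(F5)** [22] A convex body in $\mathbb R^m$ with centroid $b$ and covariance $\Sigma$ contains $b+\Sigma^{1/2}B_m$ and is contained in $b+(m+1)\Sigma^{1/2}B_m$.
- **(F6)** [23, §23] For convex $f:\mathbb R^m\to\mathbb R$ and $\delta>0$, the set $\{p:f(x+v)\ge f(x)+\langle p,v\rangle-\delta\ \forall v\}$ has support function $v\mapsto\inf_{t>0}(f(x+tv)-f(x)+\delta)/t$.
- **(F7)** [24] Every $D$-dimensional subspace of $L^1$ has a basis $e=(e_1,\dots,e_D)$ with $\mathbb E[ee^\top/|e|]=I_D$.
- **(F8)** [25] For $M\ge2$ and $0<\epsilon<1$, a ReLU network of size $O(\log(M/\epsilon))$ multiplies two numbers in $[-M,M]$ with error at most $\epsilon$.

**Lemma F.1.** *Let $\mathcal K$ be a compact metric space, and let $T:\mathcal K\to\mathbb R^W$ and $U:\mathcal K\to\mathbb R$ be continuous. Suppose that $T(\mu)=T(\mu')$ implies $|U(\mu)-U(\mu')|<\xi$. Then $|\chi\circ T-U|<\xi$ for some continuous $\chi:\mathbb R^W\to\mathbb R$.*

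*Proof.* By compactness, each $T(\mu)$ has a neighborhood on whose preimage $|U-U(\mu)|<\xi$. Cover $T(\mathcal K)$ by finitely many such neighborhoods. Combine the corresponding constants $U(\mu)$ by a partition of unity, and extend by Tietze's theorem. ∎

The next lemma applies the halving argument of [26] to a continuous curve.

**Lemma F.2.** *Let $\Gamma:[0,1]\to\mathbb R^W$ be continuous and $\theta\in[0,1]$. Then $\theta(\Gamma(1)-\Gamma(0))$ is a sum of $W+2$ vectors of the form $\Gamma(t)-\Gamma(t')$.*

*Proof.* For a finite union $I$ of disjoint intervals, let $\Gamma(I)$ be the sum of the increments of $\Gamma$ over them. Call $\theta$ admissible if $\Gamma(I)=\theta\,\Gamma([0,1])$ for some $I$ with at most $W+2$ intervals.

Fix such an $I$. For $y\in\mathbb S^W$, cut $[0,1]$ into consecutive intervals $L_0,\dots,L_W$ of lengths $y_i^2$. The map
$$y\mapsto\sum_i\mathrm{sign}(y_i)\,\Gamma(I\cap L_i)$$
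is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. This splits $I$ into two sets, each with increment $\Gamma(I)/2$, having at most $2W+2$ intervals in total. One of them has at most $W+1$ intervals, and its complement in $[0,1]$ has at most $W+2$.

Thus the admissible numbers include 1 and are closed under $\theta\mapsto\theta/2$ and $\theta\mapsto1-\theta/2$. They therefore include all dyadic rationals in $(0,1]$. The set of sums of $W+2$ increments is compact, so the conclusion extends to every $\theta\in[0,1]$. ∎
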